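# A TIME-UNIFORM LIMIT LAW FOR MULTI-TASK DECISION SYSTEMS WITH ESTIMATED CLUSTERS AND GENERIC CHANGES OF STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marano and Sayed proved that the agents' status in a multi-task decision network is asymptotically Gaussian for small step-size $\mu$, provided that the clusters are known and the states of nature never change. We remove both provisos. For a fixed network with finite-alphabet observations and finitely many changes on the time scale $1/\mu$, we find the joint law of all agents to precision $o(\sqrt\mu)$, uniformly over time. The result needs a regularity condition that holds for almost all observation models. The Gaussian law is recovered at steady state. During adaptation, however, the status can make random jumps that do not vanish with $\mu$, and we give their exact distribution. In an explicit example, an agent whose state never changes errs with probability tending to $1/3$ over an interval of order $1/\mu$ steps.

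***Index Terms*—** Multi-task networks, diffusion adaptation, estimated clusters, non-Gaussian limits, nonlinear renewal theory.

## 1. INTRODUCTION

We study a network whose agents must each identify the distribution of their own observations. This distribution, called the state of nature, varies across agents and over time. In the scheme of Marano and Sayed [1], each agent forms a local decision from its private data, and then runs a diffusion recursion with those neighbors whose local decisions agree with its own. The combination matrix is therefore random, and depends on the same data that it averages.

The scheme is meant for environments that change. Its characterization in [1, Th. 1] and in the journal version [2], on the other hand, assumes constant states and replaces the estimated matrix by the exact one. Here we characterize the actual recursion at all times, for a fixed network and finitely many changes of state that satisfy a generic regularity condition. At steady state, clustering errors are exponentially rare and easy to discard. The difficulty lies in the adaptation phase. Agents revise their local decisions in a random order, and each of them may hesitate for a few steps. Since one combination step moves a non-vanishing amount of status between clusters, these few steps affect the leading term of the limit.

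Steady-state Gaussian laws for diffusion schemes [3] with fixed weights are given in [4, 5], and networks with several true hypotheses are studied in [6, 7]. The control of steady-state clustering errors goes back to work on estimation problems [8, 9]. Random limits of constant step-size algorithms are known when the environment itself is random, see, e.g., [10], whereas our environment is deterministic. We borrow two ideas from other areas. One is the correction for a perturbed switching time, known as saltation in hybrid systems [11, 12]. The other is the approximation of a boundary crossing by a stationary random walk, which comes from nonlinear renewal theory [13, 14]. We know of no earlier limit law for the adaptation phase of the scheme in [1].

## 2. DECISION FORMULATION WITH CHANGING STATES

There are $S$ agents on an undirected graph, and $H$ distinct, strictly positive probability mass functions (PMFs) $p_1,\dots,p_H$ on a finite alphabet. At step $i\ge1$, agent $k$ observes $x_k(i)$, drawn from the PMF with index $h_k^*(\mu i)$. All observations are independent. The functions $h_k^*$ are deterministic, right-continuous, and constant between the *change times* $0<t_1<\dots<t_J$. They do not depend on $\mu$. Constant states are covered by inserting a fictitious change time.

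For a vector of labels $\theta\in\{1,\dots,H\}^S$, keep only the edges whose endpoints have equal labels, and let $\deg_k(\theta)$ be the resulting degree of $k$, not counting $k$ itself. If $\deg_k(\theta)>0$, row $k$ of the matrix $A_\theta$ gives weight $a_k\in(0,1)$ to $k$ and weight $(1-a_k)/\deg_k(\theta)$ to each remaining neighbor. Otherwise it gives weight one to $k$.

Let $D(i)$ be the $S\times H$ matrix with entries $\log p_h(x_k(i))$, and put $\lambda=1-\mu$. The algorithm of [1] starts from $Z(0)=W(0)=0$ and reads

$$Z(i)=\lambda Z(i-1)+\mu D(i),\qquad \theta_k(i)=\arg\max_h Z_k^{(h)}(i),\tag{1}$$

$$W(i)=A_{\theta(i-1)}\big[\lambda W(i-1)+\mu D(i)\big],\qquad \widehat h_k(i)=\arg\max_h W_k^{(h)}(i).\tag{2}$$

Subscripts denote rows, superscripts denote columns, and ties go to the smallest index. Thus $\theta_k$ is the local decision of agent $k$, $W_k$ is its status, and $\widehat h_k$ is its final decision.

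We write $\|\cdot\|$ for the maximum absolute row sum, and $C$ for positive constants that do not depend on $\mu$ or $i$. On each connected component, $A_\theta$ is primitive and reversible. Its Perron vector is $\pi_\ell\propto\deg_\ell(\theta)/(1-a_\ell)$, with $\pi_\ell=1$ for a singleton. Let $\Pi_\theta$ be the block-diagonal matrix with blocks $\mathbf 1\pi^T$. Then, for some $\rho<1$ and all $\theta$ and $j$,

$$\|A_\theta^j-\Pi_\theta\|\le C\rho^j.\tag{3}$$

Let $c_k(t)$ and $\Lambda_k(t)$ be the mean and covariance of $[\log p_1(x),\dots,\log p_H(x)]$ under the state $h_k^*(t)$. Stack the rows $c_k(t)$ into $c(t)$, and define the nominal trajectory

$$\zeta(t)=\int_0^te^{-(t-s)}c(s)\,ds.\tag{4}$$

We call the scenario *regular* if, whenever $t>0$ and a row $\zeta_k(t)$ has more than one maximizer,

- (R1) $t$ is not a change time;
- (R2) there are exactly two maximizers, say $g$ and $h$;
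- (R3) $c_k^{(g)}(t)\ne c_k^{(h)}(t)$.

Many agents may have a tie at the same time, as happens when a whole cluster changes state.

**Proposition 1** *For any fixed functions $h_1^*,\dots,h_S^*$ as above, the scenario is regular for Lebesgue-almost every choice of the PMFs.*

PROOF We have $\zeta_k^{(h)}(t)=\langle \bar p(t),\log p_h\rangle$, where $\bar p(t)=\int_0^te^{-(t-s)}p_{h_k^*(s)}ds$. We show that regularity can fail only on the zero sets of finitely many analytic functions of the PMFs, none of which vanishes identically.

For (R1) and (R3), the functions are $\langle \bar p,\log(p_g/p_h)\rangle$, where $\bar p$ is a combination of the PMFs with fixed nonnegative coefficients, not all zero. Such a function is negative if only $p_h$ enters $\bar p$. Otherwise it diverges when an entry of $p_h$ tends to zero.

For (R2), suppose that $f,g,h$ tie during the interval of constancy that begins at $t_j$, and let $h^*$ be the agent's state there. Then the $2\times2$ matrix of inner products of $\bar p(t_j),p_{h^*}$ with $\log(p_f/p_h),\log(p_g/p_h)$ is singular. The agent must have visited another state, since otherwise $h^*$ is the only maximizer. To see that the determinant is not identically zero, take $p_l=[x_l,(1-x_l)u]$, where $u$ is a fixed positive PMF on the remaining letters, the $x_l$ are distinct, and $x_{h^*}$ is the largest. The determinant then factors into two $2\times2$ determinants. The first is nonzero because $\bar p(t_j)$ is not proportional to $p_{h^*}$. The second is nonzero because the strictly concave curve $(\log x,\log(1-x))$ has no three collinear points. ■

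Between change times, the difference of two entries of $\zeta_k$ is affine in $e^{-t}$. A regular scenario therefore has finitely many ties for the maximum, which we call *switches* and number $q=1,\dots,N$ in nondecreasing order of time. At switch $q$, the maximizer of $\zeta_{k_q}$ passes from $g_q$ to $h_q$ at a time $\tau_q>t_1$. Near that time,

$$\zeta_{k_q}^{(h_q)}(t)-\zeta_{k_q}^{(g_q)}(t)=m_q\big(1-e^{-(t-\tau_q)}\big),\qquad m_q=\mathbb EX_q>0,\tag{5}$$

where $X_q=\log[p_{h_q}(x)/p_{g_q}(x)]$ and $x$ is drawn under the state $h^*_{k_q}(\tau_q)$. Since the PMFs are distinct and positive, $X_q$ takes both signs.

## 3. STATISTICAL CHARACTERIZATION AT ALL TIMES

The limit law is built from three ingredients.

*Gaussian fluctuations.* Let $G(t)$ be the continuous, zero-mean, $S\times H$ Gaussian process with independent rows and

$$\mathbb{COV}\big(G_k(t),G_k(t')\big)=\int_0^{\min(t,t')}e^{-(t+t'-2s)}\Lambda_k(s)\,ds.\tag{6}$$

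Switch $q$ will occur near the time $\tau_q+\sqrt\mu\,\xi_q$, where

$$\xi_q=-\big[G_{k_q}^{(h_q)}(\tau_q)-G_{k_q}^{(g_q)}(\tau_q)\big]/m_q.\tag{7}$$

Each $\xi_q$ has positive variance. Switches with the same $\tau_q$ belong to different agents, so their $\xi_q$ are independent.

*Hesitation patterns.* A *pattern* is a binary sequence $b=(b_j)_{j\in\mathbb Z}$ with $b_j=0$ for $j<0$, $b_0=1$, and $b_j=1$ for all large $j$. A one stands for the new decision and a zero for the old one. The length $|b|$ is the least $L\ge0$ such that $b_j=1$ for all $j\ge L$. Let $(s_j)_{j\in\mathbb Z}$ be a two-sided random walk with $s_0=0$ and increments distributed as $X_q$. Set

$$\nu_q(b)=\frac1{m_q}\,\mathbb E\,\mathrm{Leb}\big\{u\in\mathbb R:\ (2b_j-1)(u+s_j)\ge0\ \text{ for all } j\in\mathbb Z\big\}.\tag{8}$$

This is a probability distribution on the countable set of patterns. Indeed, its total mass is $\mathbb E\,\underline s^+/m_q$, where $\underline s=\inf_{j\ge1}(-s_{-j})$. The variable $\underline s$ is integrable by Hoeffding's inequality, and has the law of $X_q+\min(0,\underline s)$ with independent summands. Taking expectations gives

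$$\mathbb E\,\underline s^+=m_q.\tag{9}$$

We draw patterns $b^q\sim\nu_q$ independently of each other and of $G$.

*Jump matrices.* Sort the switches lexicographically by $(\tau_q,\xi_q)$, and use the subscript $(r)$ for the $r$-th one. Let $\theta^0=h^*(0)$, and let $\theta^r$ be the label vector after the first $r$ switches. Abbreviate $A_r=A_{\theta^r}$ and $\Pi_r=\Pi_{\theta^r}$. If the $r$-th switch has pattern $b$, of length $L$, define

$$M_r=\Pi_r\,A_{r-1+b_{L-1}}\cdots A_{r-1+b_0}\,\Pi_{r-1},\qquad \Delta_{n,r}=M_n\cdots M_{r+1}(M_r-\Pi_r).\tag{10}$$

Empty products equal the identity. Finally, with $n=\#\{q:\tau_q+\sqrt\mu\,\xi_q<t\}$, put

$$\omega(t)=\Pi_n\zeta(t)+\sum_{r=1}^ne^{-(t-\tau_{(r)})}\Delta_{n,r}\,\zeta(\tau_{(r)}),\tag{11a}$$

$$U(t)=\Pi_nG(t)+\sum_{r=1}^ne^{-(t-\tau_{(r)})}\Delta_{n,r}\big[G(\tau_{(r)})+\xi_{(r)}c(\tau_{(r)})\big].\tag{11b}$$

These quantities depend on $\mu$ only through $n$. In the limit, $\omega$ follows $\dot\omega=-\omega+\Pi_nc$ between switches, and is multiplied by the random stochastic matrix $M_r$ at the $r$-th switch.

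Let $d(V,V')$ be the bounded-Lipschitz distance, that is, the supremum of $|\mathbb Ef(V)-\mathbb Ef(V')|$ over 1-Lipschitz functions with $|f|\le1$. It metrizes weak convergence on separable metric spaces [15, Th. 11.3.3].

**Theorem 1** *Fix the graph, the self-weights $a_k\in(0,1)$, distinct strictly positive PMFs, and a regular scenario. Then the algorithm (1)–(2), with its estimated combination matrices, satisfies*

$$\lim_{\mu\to0}\ \sup_{i\ge1}\ d\left(\frac{[W(i),Z(i)]}{\sqrt\mu},\ \frac{[\omega(\mu i),\zeta(\mu i)]}{\sqrt\mu}+[U(\mu i),G(\mu i)]\right)=0.\tag{12}$$

PROOF By passing to subsequences, it suffices to treat $\mu\to0$ and $i=i(\mu)$ such that

$$\mu i\to t\in[0,\infty],\qquad (\mu i-\tau_q)/\sqrt\mu\to y_q\in[-\infty,\infty]\quad\text{for every }q.$$

**Step 1: a pathwise bound.** For $1\le j\le i$, put $A(j)=A_{\theta(j-1)}$, $\Pi(j)=\Pi_{\theta(j-1)}$, and $Q(j)=A(i)\cdots A(j)\Pi(j)$. Let $\mathcal J=\{1\le j<i:\theta(j)\ne\theta(j-1)\}$. We claim that, for any data,

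$$\Big\|W(i)-\Pi(i)Z(i)-\sum_{j\in\mathcal J}\lambda^{i-j}[Q(j)-Q(j+1)]Z(j)\Big\|\le C\mu\Big(1+\sum_{j\in\mathcal J}\lambda^{i-j}\Big).\tag{13}$$

From (2), $W(i)=\mu\sum_{j=1}^i\lambda^{i-j}A(i)\cdots A(j)D(j)$. Split $\{1,\dots,i\}$ into maximal runs on which $\theta(j-1)$ is constant. Their right endpoints form $\mathcal J\cup\{i\}$. On a run ending at $j'$, the matrix $Q(j)$ is constant, and (3) gives $\|A(i)\cdots A(j)-Q(j)\|\le C\rho^{j'-j}$. Replacing the products by $Q(j)$ on this run thus costs at most $C\mu\lambda^{i-j'}$. Now substitute $\mu D(j)=Z(j)-\lambda Z(j-1)$ and sum by parts. Since $Q(i)=\Pi(i)$ and $Z(0)=0$, we obtain (13).

**Step 2: the local statistics.** The function $c$ has finitely many jumps, and $\sup_j|\lambda^j-e^{-\mu j}|=O(\mu)$. Hence $\mathbb EZ(j)=\zeta(\mu j)+O(\mu)$ uniformly in $j$. Put

$$G_\mu(s)=[Z(\lfloor s/\mu\rfloor)-\zeta(s)]/\sqrt\mu.$$

Fix a finite $t^*$ larger than every $\tau_q+1$, and larger than $t$ if $t<\infty$. For $j\le t^*/\mu$, the process $\lambda^{-j}[Z(j)-\mathbb EZ(j)]/\sqrt\mu$ has independent zero-mean increments of size $O(\sqrt\mu)$. At $j=\lfloor s/\mu\rfloor$, the covariance of its $k$-th row tends to $\int_0^se^{2v}\Lambda_k(v)dv$. The martingale functional central limit theorem [16, Th. 7.1.4] yields

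$$\big(G_\mu|_{[0,t^*]},\,G_\mu(\mu i)\big)\Rightarrow\big(G|_{[0,t^*]},\,G(t)\big).\tag{14}$$

Here $G(\infty)$ denotes a Gaussian matrix, independent of everything else, whose rows are independent with covariances $\Lambda_k(\infty)/2$. For $t=\infty$, the data up to step $t^*/\mu$ contribute $o_P(1)$ to $G_\mu(\mu i)$, and the Lindeberg–Feller theorem applies to the rest. Relation (14) also holds with $G$ in place of $G_\mu$.

**Step 3: where the local decisions change.** Choose $\eta\in(0,1)$ so small that the intervals $[\tau_q-\eta,\tau_q+\eta]$ contain no change time and are disjoint for distinct $\tau_q$. We also require that, on the $q$-th interval, entries $g_q$ and $h_q$ of $\zeta_{k_q}$ strictly exceed all others. Call $I_q=\{j:\tau_q-\eta<\mu j\le\tau_q+\eta\}$ a *window* of agent $k_q$. Hoeffding's inequality gives two facts.

(a) For $\mu j<t_1$, we have $\mathbb P\{\theta(j)\ne\theta^0\}\le Ce^{-j/C}$. Hence the last such $j$ with $\theta(j)\neq\theta^0$, denoted by $j^*$ (zero if there is none), is $O_P(1)$.

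(b) For each $j\ge t_1/\mu$, the following holds except with probability $Ce^{-1/(C\mu)}$. If $j$ lies in no window of $k$, then $\theta_k(j)$ is the maximizer of $\zeta_k(\mu j)$. If $j\in I_q$, then $\theta_{k_q}(j)\in\{g_q,h_q\}$.

The margins needed for (b) are bounded away from zero by continuity, and because $\zeta_k(s)\to c_k(\infty)$, which has a unique maximizer.

Fix a switch and drop the index $q$. Let $Y(j)=[Z_k^{(h)}(j)-Z_k^{(g)}(j)]/\mu$. On the window,

$$Y(j)=\lambda Y(j-1)+X(j),\tag{15}$$

where the $X(j)$ are bounded and i.i.d. with mean $m>0$. Let $\chi(j)=1$ if $h$ beats $g$ at step $j$ under the tie rule, and $\chi(j)=0$ otherwise. Let $T$ be the first $j\in I$ with $\chi(j)=1$. The *observed pattern* is $\widehat b_j=\chi(T+j)$ for $j\ge0$, continued by ones beyond the window. If there is no such $T$, let $T=\max I$ and let $\widehat b$ be the pattern of length zero.

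With probability tending to one, $Y(T-1)\le0\le Y(T)$, so that $|Y(T)|\le C$. By (5),

$$m\big(1-e^{-(\mu T-\tau)}\big)+\sqrt\mu\,\big[G_{\mu,k}^{(h)}(\mu T)-G_{\mu,k}^{(g)}(\mu T)\big]=O(\mu).$$

By (14), $G_\mu$ is bounded in probability and asymptotically equicontinuous on $[0,t^*]$. Therefore $\mu T-\tau=O_P(\sqrt\mu)$, and

$$\widehat\xi\triangleq\frac{\mu T-\tau}{\sqrt\mu}=-\frac{G_{\mu,k}^{(h)}(\tau)-G_{\mu,k}^{(g)}(\tau)}m+o_P(1).\tag{16}$$

If $\widehat b_j=0$ for some $j\geq1$, then $T+j\in I$ and $\sum_{l=1}^j\lambda^{j-l}X(T+l)\le0$. These weights are at least $e^{-3\eta}$ for small $\mu$, and $T$ is a stopping time. Hoeffding's inequality and a sum over $j\ge L$ give

$$\mathbb P\{|\widehat b|>L\}\le Ce^{-L/C}.\tag{17}$$

**Step 4: the law of the observed pattern.** Let $\mathcal F$ be generated by all observations except those of agent $k$ in the window $I$. We prove that

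$$\mathbb E\sum_b\big|\mathbb P\{\widehat b=b\mid\mathcal F\}-\nu(b)\big|\to0.\tag{18}$$

No non-lattice condition on $X$ is needed, because the discounting in (15) destroys any periodicity.

Let $j_0=\min I-1$ and fix $K>0$. Put $\mathcal R_K=\{j:|\mu j-\tau|\le K\sqrt\mu\}$. We work on the $\mathcal F$-measurable event $\{|Y(j_0)-\mathbb EY(j_0)|\le K/\sqrt\mu\}$, whose probability is at least $1-C/K^2$. We first show that, uniformly on this event and for every fixed bounded interval $B$,

$$\sum_{j\in\mathcal R_{2K}}\mathbb P\{Y(j)\in B\mid\mathcal F\}\le\frac{\mathrm{Leb}(B)}m+o(1).\tag{19}$$

Write $Y(j)=\bar Y_j+V_j$, where $\bar Y_j=\mathbb E[Y(j)\mid\mathcal F]$. On $\mathcal R_{2K}$, (5) gives

$$\bar Y_j=\mathbb EY(j)+\lambda^{j-j_0}[Y(j_0)-\mathbb EY(j_0)]=O(\mu^{-1/2}).$$

Consequently $\bar Y_{j+1}-\bar Y_j=m-\mu\bar Y_j=m+o(1)$.

The variable $V_j$ is independent of $\mathcal F$. Its characteristic function is $\psi_j(u)=\prod_{l=0}^{j-j_0-1}\varphi(\lambda^lu)$, where $\varphi$ is that of $X-m$. Since $\mu(j-j_0)\to\eta$, the following hold uniformly over $j\in\mathcal R_{2K}$.

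- For each $v$, $\psi_j(\sqrt\mu\,v)\to e^{-\sigma^2v^2/2}$, where $\sigma^2=(1-e^{-2\eta})\mathbb VX/2>0$.
- For some $u_0>0$ and all $|u|\le u_0$, we have $|\varphi(u)|\le e^{-u^2/C}$, and hence $|\psi_j(u)|\le e^{-u^2/(C\mu)}$.
- For each fixed $u_1>u_0$, we have $|\psi_j(u)|\le e^{-1/(C\mu)}$ on $u_0\le|u|\le u_1$.

For the last statement, use $|\psi_j(u)|\le\exp\{-\sum_l(1-|\varphi(\lambda^lu)|)\}$. The sum, multiplied by $\mu$, converges uniformly to $\int_0^\eta(1-|\varphi(e^{-s}u)|)ds$. This integral is continuous in $u$, and it is positive because $|\varphi|=1$ only on a discrete set.

We now use the band-limited test functions customary in local limit theorems. For every $\epsilon>0$, Selberg's construction [17] gives a continuous integrable $f\ge\mathbb I_B$, with $\int f\le\mathrm{Leb}(B)+\epsilon$, whose Fourier transform $\widehat f$ has compact support. Fourier inversion, the substitution $u=\sqrt\mu\,v$, and the three statements above give

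$$\mathbb Ef(y+V_j)=\frac1{2\pi}\int\widehat f(u)e^{\mathrm iuy}\psi_j(u)\,du=\sqrt\mu\,\Big[\phi_\sigma(\sqrt\mu\,y)\int f+o(1)\Big],$$

uniformly in $y\in\mathbb R$ and $j\in\mathcal R_{2K}$, where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Take $y=\bar Y_j$ and sum over the $O(\mu^{-1/2})$ indices. The points $\sqrt\mu\,\bar Y_j$ have spacing $\sqrt\mu\,(m+o(1))$, so $\sqrt\mu\sum_j\phi_\sigma(\sqrt\mu\,\bar Y_j)\le1/m+o(1)$. Letting $\epsilon\to0$ proves (19).

Next fix a pattern $b$, an integer $L\ge1$, and $\epsilon>0$. Suppose that $\widehat b=b$ and $T=j\in\mathcal R_K$. Then $(2b_l-1)Y(j+l)\ge0$ for $|l|\le L$, and these values of $Y$ are bounded by a constant that depends on $L$. Define $s_0=0$ and $s_l-s_{l-1}=X(j+l)$. By (15),

$$Y(j+l)=Y(j-L)-s_{-L}+s_l+O(\mu),\qquad |l|\le L.$$

For small $\mu$, the variable $Y(j-L)-s_{-L}$ therefore lies in

$$B_{L,\epsilon}(s)=\{u:(2b_l-1)(u+s_l)\ge-\epsilon\ \text{ for all }|l|\le L\}.$$

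This is a possibly empty interval, and it is bounded because $b_{-1}=0$ and $b_0=1$. The vector $(s_l)_{|l|\le L}$ takes finitely many values, has a law that does not depend on $j$, and is independent of $(\mathcal F,Y(j-L))$. Condition on its value, sum over $j\in\mathcal R_K$, and apply (19):

$$\mathbb P\{\widehat b=b,\ |\widehat\xi|\le K\mid\mathcal F\}\le\frac1m\,\mathbb E\,\mathrm{Leb}\big(B_{L,\epsilon}(s)\big)+o(1).$$

As $\epsilon\downarrow0$ and $L\uparrow\infty$, the first term on the right decreases to $\nu(b)$. Since $\widehat\xi$ is tight, letting $K\to\infty$ gives

$$\mathbb E\big[\mathbb P\{\widehat b=b\mid\mathcal F\}-\nu(b)\big]^+\to0.$$

Both distributions in (18) have mass one, so the sum there is twice the sum of the positive parts. Only finitely many patterns have length at most $L$, and (17) controls the others. This proves (18).

**Step 5: asymptotic independence.** Obtain $G_\mu^\eta$ from $G_\mu$ by replacing $D_{k_q}(j)$ with its mean, for every $q$ and $j\in I_q$. Doob's inequality gives

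$$\mathbb E\sup_s\|G_\mu(s)-G_\mu^\eta(s)\|^2\le C(\eta+\mu),$$

where this $C$ does not depend on $\eta$. The process $G_\mu^\eta$ and the patterns $\widehat b^1,\dots,\widehat b^{q-1}$ are measurable with respect to the $\sigma$-field $\mathcal F$ of switch $q$. Apply (18) successively for $q=N,\dots,1$. It follows that the law of $(G_\mu^\eta,\widehat b^1,\dots,\widehat b^N)$ is within $o(1)$, in total variation, of $\mathrm{Law}(G_\mu^\eta)\otimes\nu_1\otimes\dots\otimes\nu_N$.

By (b), two different choices of $\eta$ give the same $T_q$ and $\widehat b^q$ with probability tending to one. We may thus let $\eta\to0$ after $\mu\to0$. With (14) and (16), this yields

$$\big(G_\mu|_{[0,t^*]},G_\mu(\mu i),(\widehat\xi_q)_q,(\widehat b^q)_q\big)\Rightarrow\big(G|_{[0,t^*]},G(t),(\xi_q)_q,(b^q)_q\big).\tag{20}$$

**Step 6: the status.** Sort the switches by $T_q$, let $n=\#\{q:T_q<i\}$, and form the matrices (10) from the observed patterns. We claim that

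$$W(i)=\Pi_nZ(i)+\sum_{r=1}^n\lambda^{i-T_{(r)}}\Delta_{n,r}Z(T_{(r)})+O_P(\mu).\tag{21}$$

Suppose first that $i>\mu^{-2}$. By (b), with probability tending to one, $\theta(j)=\theta^N$ during the last $\mu^{-2}/2$ steps. The sums in (13) and (21) are then $o(\mu)$, and (21) follows.

Suppose now that $i\le\mu^{-2}$. By (a), (b), and a union bound, with probability tending to one $\mathcal J$ is contained in the union of $[1,j^*+1]$ and the blocks $[T_q,T_q+|\widehat b^q|]$. The right side of (13) is therefore $O_P(\mu)$. Since $\|Z(j)\|\le C\mu j$, the initial segment contributes $O_P(\mu)$. The same bound allows us to replace $\Pi(i)$ by $\Pi_0$ if $i\le j^*+1$.

The variables $\xi_q$ have no atoms, and those that share a nominal time are almost surely distinct. By (20), the instants $T_1,\dots,T_N,i$ are pairwise more than $\mu^{-1/4}$ apart with probability tending to one. By (3) and (17), the power of $A_r$ that follows the $r$-th block can thus be replaced by $\Pi_r$, with error $o_P(\mu)$. If that block has pattern length $L$, we get

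$$Q(T_{(r)})=M_n\cdots M_r+o_P(\mu),\qquad Q(T_{(r)}+L+1)=M_n\cdots M_{r+1}\Pi_r+o_P(\mu).$$

Within the block, $\lambda^{i-j}Z(j)$ varies by $O_P(\mu)$. The block's contribution to (13) therefore telescopes to the $r$-th term of (21), up to $O_P(\mu)$. This proves (21).

Since $(e^s\zeta(s))'=e^sc(s)$ and $c$ is constant near $\tau_q$,

$$\lambda^{i-T_q}Z(T_q)=e^{-(\mu i-\tau_q)}\Big\{\zeta(\tau_q)+\sqrt\mu\,\big[G_\mu(\tau_q)+\widehat\xi_q\,c(\tau_q)\big]\Big\}+o_P(\sqrt\mu).$$

Insert this into (21). Both arguments of $d$ in (12) then have the form $F_\mu(\Gamma)/\sqrt\mu+V$, with the same deterministic function $F_\mu$ given by (11a) and (4). The discrete variable $\Gamma$ lists the order of the switches, their patterns, and $n$.

By (20) and the continuous mapping theorem, the two pairs $(\Gamma,V)$ have the same weak limit, in which $n=\#\{q:\xi_q<y_q\}$. Give $\Gamma$ the discrete metric. If $f$ is 1-Lipschitz with $|f|\le1$, then $(\gamma,v)\mapsto f(F_\mu(\gamma)/\sqrt\mu+v)$ is bounded by one and 2-Lipschitz, whatever $F_\mu$ is. Hence the distance in (12) tends to zero. ■

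We first recover the steady-state law of [1], and determine when it takes effect. Let $\pi$ be the Perron vector of the component of agent $k$ under the final states $\theta^N=h^*(\infty)$. Put

$$\beta_k=\frac12\sum_\ell\pi_\ell^2,\qquad\gamma_k=\frac{\pi_k}2,\qquad\Xi=\sum_{r=1}^Ne^{\tau_{(r)}}\Delta_{N,r}\,\zeta(\tau_{(r)}).\tag{22}$$

**Corollary 1** *Under the assumptions of Theorem 1, let $\mu\to0$ and $\mu i\to\infty$. If $e^{-\mu i}/\sqrt\mu\to\kappa\in[0,\infty)$, then*

$$\frac{[W(i)-\Pi_N\zeta(\mu i),\ Z(i)-\zeta(\mu i)]}{\sqrt\mu}\Rightarrow\big[\Pi_NG(\infty)+\kappa\,\Xi,\ G(\infty)\big],\tag{23}$$

*with $\Xi$ independent of $G(\infty)$. In particular, if $\mu i-\frac12\log(1/\mu)\to\infty$, then*

$$\frac{[W_k(i)-c_k(\infty),\ Z_k(i)-c_k(\infty)]}{\sqrt\mu}\Rightarrow\mathcal N\left(0,\begin{pmatrix}\beta_k&\gamma_k\\ \gamma_k&1/2\end{pmatrix}\otimes\Lambda_k(\infty)\right).\tag{24}$$

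*If $\Xi_k$ is not almost surely constant, this condition on $i$ is also necessary for $W_k(i)/\sqrt\mu$ to have a Gaussian limit after some deterministic centering.*

PROOF Relation (23) follows from (11) and (12). For (24), use $\zeta(t)=c(\infty)+O(e^{-t})$ and $\Pi_Nc(\infty)=c(\infty)$.

If the condition fails, then $\kappa\in(0,\infty]$ along a subsequence. When $\kappa$ is finite, we use Cramér's theorem, which says that independent summands of a Gaussian variable are Gaussian [18, Sec. XV.8]. A nonconstant entry of $\Xi_k$ takes countably many values, so a Gaussian limit is impossible. When $\kappa=\infty$, we have $e^{\mu i}[W(i)-\Pi_N\zeta(\mu i)]\Rightarrow\Xi$, so no deterministic centering of $W_k(i)$ is tight on the smaller scale $\sqrt\mu$. ■

By (3), $\beta_k$ and $\gamma_k$ equal the limits that define the covariance in [1, Eqs. (16)–(17)]. Since (12) is uniform in $i$, (24) also holds in the iterated limit used there. The conclusion of [1, Th. 1] is thus the case $N=0$, $t=\infty$, now for the algorithm with estimated clusters.

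A cluster that never shares a nominal decision with its outside neighbors stays Gaussian even while its state changes.

**Corollary 2** *Under the assumptions of Theorem 1, let $\mathcal C$ be a connected set of agents with a common state history. Suppose that $\zeta_k(t)$ and $\zeta_\ell(t)$ have no common maximizer, for every $t>0$ and every edge with $k\in\mathcal C$ and $\ell\notin\mathcal C$. Then, for $k\in\mathcal C$, the distance $d$ between $[W_k(i)-\zeta_k(\mu i),Z_k(i)-\zeta_k(\mu i)]/\sqrt\mu$ and*

$$\mathcal N\left(0,\begin{pmatrix}2\beta_k&2\gamma_k\\2\gamma_k&1\end{pmatrix}\otimes\int_0^{\mu i}e^{-2(\mu i-s)}\Lambda_k(s)\,ds\right)$$

*tends to zero as $\mu\to0$, uniformly in $i$.*

PROOF No $A_r$ links $\mathcal C$ to its complement, so we restrict all matrices to $\mathcal C$. There $\zeta$ and $c$ have identical rows, while $\Delta_{n,r}\mathbf 1=0$. Hence $\omega=\zeta$, and the terms containing $\xi$ vanish from (11b).

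Write $\Delta_{n,r}=\Psi_{r-1}-\Psi_r$, where $\Psi_r=M_n\cdots M_{r+1}\Pi_r$. Whenever $\theta^r$ is constant on $\mathcal C$, we have $\Psi_r=\mathbf 1\pi^T$. The terms of (11b) with a common nominal time $\tau$ therefore cancel if all switches of that time are counted in $n$. If only some are counted, they sum to $e^{-(t-\tau)}(\mathbf 1\pi^T-\Pi_n)G(\tau)$. In that case $|t-\tau|\le\sqrt\mu\max_q|\xi_q|$, outside an event of vanishing probability that does not depend on $t$. In both cases $U(t)=\mathbf 1\pi^TG(t)+o_P(1)$ uniformly in $t$. ■

## 4. PERFORMANCE DURING ADAPTATION

Fix $t>0$ different from all $\tau_q$. Theorem 1 gives $W(\lfloor t/\mu\rfloor)\Rightarrow\omega(t)$, where now $n=\#\{q:\tau_q<t\}$. If $\omega_k(t)$ almost surely has a unique maximizer, then

$$\lim_{\mu\to0}\mathbb P\{\widehat h_k(\lfloor t/\mu\rfloor)\ne h_k^*(t)\}=\mathbb P\{\arg\max_h\omega_k^{(h)}(t)\ne h_k^*(t)\}.\tag{25}$$

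We now show that $\omega$ is random, on any graph, when an agent moves between two adjacent clusters.

**Proposition 2** *Let $H=2$. Suppose that the only change is that agent $k$ passes from state 1 to state 2 at time $t_1$, and that $k$ has a neighbor, other than itself, in each state. Let all self-weights equal $a\in(1/3,1)$. Then the scenario is regular with a single switch, at a time $\tau$. For every fixed $t>\tau$, the statistic $W_k^{(2)}-W_k^{(1)}$ at step $\lfloor t/\mu\rfloor$ converges to a discrete law with at least two atoms, and $\Xi_k$ is not constant. The same holds for Lebesgue-almost every vector of self-weights.*

PROOF Regularity and $N=1$ follow directly from (4). Let $\mathcal C_0$ and $\mathcal C_1$ be the components of $k$ under $\theta^0$ and $\theta^1$. They meet only in $k$, and their union is closed under $A_0$ and $A_1$. The vector $\Pi_0[\zeta^{(2)}(\tau)-\zeta^{(1)}(\tau)]$ equals a negative constant on $\mathcal C_0$ and a positive constant on $\mathcal C_1\setminus\{k\}$. By (11a) and (22), it suffices to show that $\alpha(b)=[M_1\mathbf 1_{\mathcal C_0}]_k$ is not constant under $\nu_1$.

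Let $b^{[j]}$ be the pattern $1,0,\dots,0,1,1,\dots$ with $j\ge0$ zeros, listed from index 0. Choose values $x_+>0>x_-$ of $X_1$, and take $0<u<\min(x_+,-x_-)$ in (8). Prescribing a long two-sided run of increments $x_+$, and using the positive drift beyond it, shows that $\nu_1(b^{[0]})>0$. Changing the first forward increment to $x_-$ shows that $\nu_1(b^{[j]})>0$ for some $j\ge1$.

Let $\mathcal N'$ be the set of neighbors of $k$, other than itself, in state 2, and let $v=A_1\mathbf 1_{\mathcal C_0}$. Then $v=1$ on $\mathcal C_0\setminus\{k\}$, $v_k=a$, and $v_\ell=(1-a)/\deg_\ell(\theta^1)$ on $\mathcal N'$. The difference $\alpha(b^{[j]})-\alpha(b^{[0]})$ is a positive multiple of

$$\sum_{\ell\in\mathcal C_1}\deg_\ell(\theta^1)\,[A_0^jv-v]_\ell=|\mathcal N'|(1-a)\big(1-[A_0^j]_{kk}\big)+\sum_{\ell\in\mathcal N'}[A_0^jv-v]_\ell.\tag{26}$$

Here we used that, on $\mathcal C_1\setminus\{k\}$, we have $\deg_\ell(\theta^1)=\deg_\ell(\theta^0)+\mathbb I(\ell\in\mathcal N')$ and the weights $\deg_\ell(\theta^0)$ are invariant under $A_0$.

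A term of the last sum vanishes if $\deg_\ell(\theta^0)=0$. Otherwise $v_\ell\le(1-a)/2$ and $[A_0^jv]_\ell\ge a^jv_\ell$. So (26) is at least

$$|\mathcal N'|(1-a)\Big(\frac{1+a^j}2-[A_0^j]_{kk}\Big).$$

By reversibility, $[A_0^j]_{kk}$ is the $j$-th moment of a probability measure on $[2a-1,1]$ with mean $a$. Convexity of $|x|^j$ bounds it by $(1+|2a-1|^j)/2$. Since $|2a-1|<a$, (26) is positive.

For general self-weights, $\nu_1$ is unchanged, and $\alpha(b^{[j]})-\alpha(b^{[0]})$ is a rational function of $(a_1,\dots,a_S)$. It is not identically zero, so it vanishes only on a null set. ■

By convergence of types [18, Sec. VIII.2], no deterministic centering and scaling gives this statistic a nondegenerate Gaussian limit. Proposition 2 covers the value $a=1/2$ used in [1]. It also shows that the waiting time $\log(1/\mu)/(2\mu)$ in Corollary 1 cannot be shortened in general.

The law can be computed in closed form for the path $1-2-3$ with $a_k=1/2$ and

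$$p_1=[3/7,\ 4/7],\qquad p_2=[6/7,\ 1/7].$$

Agent 1 stays in state 1, agent 3 stays in state 2, and agent 2 passes from state 1 to state 2. With $\delta=\log2$, the increment $X_1$ equals $\delta$ with probability $6/7$ and $-2\delta$ otherwise. Hence $m=4\delta/7$, and

$$\zeta^{(2)}(\tau)-\zeta^{(1)}(\tau)=m(1-e^{-\tau})\,[-5/4,\ 0,\ 1]^T.\tag{27}$$

Here $A_0=\Pi_0$ averages agents 1 and 2, and $A_1=\Pi_1$ averages agents 2 and 3. Thus $M_1=(\Pi_1\Pi_0)^{R+1}$, where $R$ counts the returns from the new decision to the old one.

In (8), the constraints for $j\le0$ force $u\in(0,\delta)$ up to a null set, and do not involve the forward increments. Every later upward crossing lands at $u$ again. So $R$ is geometric, with ratio $\varrho=\mathbb P\{\inf_{j\ge1}s_j<0\}$. Identity (9) reads $\delta\cdot\frac67(1-\varrho)=\frac47\delta$, which gives $\varrho=1/3$.

The matrix $\Pi_1\Pi_0$ preserves the sum of the entries of a vector. Applied to $[-5/4,0,1]^T$, it leaves a gap of $13/16$ between agents 3 and 1. Each further application divides this gap by four. From (11a),

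$$\omega_3^{(2)}(t)-\omega_3^{(1)}(t)=m\,e^{-(t-\tau)}\Big[e^{t-\tau}-1-(1-e^{-\tau})\frac{4-13\cdot4^{-R}}{48}\Big],\qquad \mathbb P\{R=j\}=\frac2{3^{j+1}},\ j\ge0.\tag{28}$$

For $\tau<t<\tau+\log\big(1+(1-e^{-\tau})/64\big)$, this quantity is positive when $R=0$ and negative when $R\ge1$. For every such $t$, (25) gives

$$\lim_{\mu\to0}\mathbb P\{\widehat h_3(\lfloor t/\mu\rfloor)\ne2\}=\frac13.\tag{29}$$

The state of agent 3 never changes, and its local decision at that step is wrong with probability at most $Ce^{-1/(C\mu)}$. In [1], the error probability in isolation serves as an approximate upper bound at steady state. By (29), that bound does not extend to the adaptation phase.

Hesitation is not the only source of randomness. On the same path, let agents 1 and 2 pass together from state 1 to state 2. Each switches first with probability $1/2$. If agent 1 is first, $M_2M_1$ gives weight $1/4$ to the earlier status of agent 3. If agent 2 is first and neither hesitates, this weight is $3/8$. The order of the switches alone thus changes the leading term.

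## 5. CONCLUSION

We obtained the slow-adaptation law of the multi-task diffusion scheme of [1] with estimated clusters, jointly for all agents and uniformly in time, for fixed networks and regular scenarios with finitely many changes. The law is Gaussian at steady state, and at all times for clusters that never share a nominal decision with their outside neighbors. When clusters exchange members, it can have a random leading term, determined by the order of the switches and by the patterns (8). We have not given a rate of convergence. Non-regular scenarios, such as persistent ties, and networks that grow as $\mu\to0$ are not covered.
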